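# Self-Correcting Rate Encoding: Certified Robustness of Spiking Neural Networks to Encoding Attacks up to the Entropy Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-encoded Spiking Neural Networks (SNNs) owe their certified robustness to the Bernoulli sampling of their inputs. The certificate does not cover an attacker who acts after sampling, and changing 20 of the 3072 entries of each spike frame was recently shown to reduce accuracy from 79% to 15%. We ask whether the encoder's randomness can also stop this attacker. We show that a frame can be sampled with *exactly* its usual law while lying, with high probability, in an error-correcting code chosen before the image is seen. A decoder that does not know the image then removes the attack, with no extra spikes, input lines, time steps or training. An explicit scheme undoes every change of $k$ out of $d$ entries, even by an attacker who knows the code, except with probability $2^{2k(\lceil\log_2 d\rceil+1)-H_\infty}$, where $H_\infty$ is the min-entropy of the frame. It also preserves the $l_1$ certificate. When the attacker does not know the code, we find the sharp threshold: repair is possible when the Shannon entropy of the frame exceeds $d\,h(k/d)$, with $h$ the binary entropy, and in general impossible below it. We attain this threshold in polynomial time, for sparse as well as linear budgets, and extend the results to signed rate encoding.

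## 1 Introduction

A spiking neural network receives an image $\mathbf x\in[0,1]^d$ as a sequence of $T$ spike frames. Under *rate encoding*, entry $i$ of each frame is an independent $\mathrm{Ber}(x_i)$ variable. Under *signed rate encoding* (Mukhoty et al., 2025), pixels lie in $[-1,1]$ and the entry is $\mathrm{sign}(x_i)\mathrm{Ber}(|x_i|)$.

This sampling is a form of randomized smoothing (Cohen et al., 2019). Mukhoty et al. (2024) used it to certify an $l_1$ radius around the image. Anonymous (2027) enlarged the radius to $\frac{p_a-p_b}{2(T+1)}$, where $p_a,p_b$ are the two largest class probabilities.

An *encoding attack* avoids the certificate by changing up to $k$ entries of each frame after it has been sampled. The attacks SEA (Mukhoty et al., 2025) and SEA-PGD (Anonymous, 2027) do this very effectively. The latter work suggests that such attacks bypass the protection given by the noise, and concludes that adversarial training is needed against them.

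However, the accuracy, spike count and certified radius of a network depend only on the *law* of its input frames. They do not depend on how that law is sampled. This leads to our question.

*Can a Bernoulli frame be sampled so that it is its own error-correcting code, and how many changes can it then survive?*

The idea is to fix the parity checks first, from a seed shared with the receiver, and to spend the encoder's randomness on satisfying them. Three things make this difficult. The law must remain exact for every image, the receiver does not know which pixels are random, and the spikes used to satisfy the checks can themselves be attacked.

**Contributions:**

- We give an explicit sampler and decoder that undo all encoding attacks of budget $k$ on images of sufficient min-entropy. They work with any trained network and need no secret. They also certify against simultaneous input and encoding attacks (Lemma 2, Theorem 3).
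- We show that, with a private seed, Shannon entropy determines the correctable budget, and we reach the threshold in polynomial time. For rate encoding, no other use of the same $d$ lines does better, even if the transmitted frames need not be Bernoulli (Theorem 4).
- We show that revealing the seed costs asymptotically at most a factor of two in the budget, and that this factor cannot be improved in general (Proposition 5).

## 2 Background and Related Work

Logarithms are in base two, and $d\ge4$. Write $P_{\mathbf x}$ for the law of one frame. Its alphabet has size $q=2$ for rate encoding and $q=3$ for signed rate encoding. Its Shannon entropy and min-entropy are

$$H(\mathbf x)=\sum_i h(|x_i|),\qquad H_\infty(\mathbf x)=-\sum_i\log\max(|x_i|,1-|x_i|).$$

As in Anonymous (2027), the network outputs $F_T=\frac1T\sum_{t\le T}f_t$, where $f_t$ maps the first $t$ frames to class probabilities. The smooth classifier is $G_T(\mathbf x)=\mathbb E F_T$. We use no other property of the network.

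**Definition 1.** *A* scheme *consists of a random seed $R$ independent of the image, a randomized sampler producing a frame $Z$ from $(\mathbf x,R)$, and a decoder $\mathrm{Dec}(R,\cdot)$. It is* exact *if, averaged over the seed, $Z\sim P_{\mathbf x}$ for every $\mathbf x$. An attack of budget $k$ replaces $Z$ by a frame $Y$ differing in at most $k$ entries. The scheme* repairs *the frame if $\mathrm{Dec}(R,Y)=Z$.*

A *seed-blind* attacker knows the image, all frames, the network and the algorithms. A *white-box* attacker also knows the seed. Both have unlimited computing power. With an independent seed for each frame, an exact scheme reproduces the law of the whole spike train. Running times count arithmetic operations and draws from computed probabilities.

We use the following known fact about generalized Reed–Solomon codes (MacWilliams & Sloane, 1977).

**Lemma 1.** *Let $2k<d$, let $\alpha_1,\dots,\alpha_d$ be distinct elements of a finite field $\mathbb F$, and let $y_1,\dots,y_d\in\mathbb F$ be nonzero. For $\mathbf z\in\mathbb F^d$ put*

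$$\mathrm{Syn}(\mathbf z)=\Big(\sum_i y_i\alpha_i^{\,j}z_i\Big)_{j=0}^{2k-1}.$$

*Then $\mathbf z$ can be computed in polynomial time from $\mathrm{Syn}(\mathbf z)$ and any vector differing from $\mathbf z$ in at most $k$ entries.*

**Other defenses.** General $l_0$ certificates (Lee et al., 2019; Levine & Feizi, 2020) can be applied to spike frames, but they add further noise. Alternative encoders, such as that of Liu et al. (2026), also change what the network receives.

**Ideas from coding theory.** Solving parity equations on positions known only to the sender is the method of coding for defective memories (Kuznetsov & Tsybakov, 1974; Heegard, 1983) and of wet paper codes (Fridrich et al., 2005). Section 3 adapts this method. Sampling subject to a shared hash value appears in Yassaee et al. (2014) and Muramatsu (2014). Robust embedding that preserves a distribution is studied by Wang & Moulin (2008) and, computationally, by Christ & Gunn (2024). Our cascade borrows random scrambling from Lipton (1994), and shrinking stages from Luby et al. (2001) and Gilbert et al. (2012).

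For images with i.i.d. pixels and a constant error rate, the value of our threshold is what coding with side information (Gelfand & Pinsker, 1980) and channel simulation (Cuff, 2013) would predict. Polar codes solve related memoryless problems efficiently (Korada & Urbanke, 2010). Such asymptotic statements allow a loss of $o(d)$ bits, which can exceed the whole entropy at the threshold when $k=o(d)$. What is new in Theorem 4 is a single polynomial-time scheme that is exact for every image and loses only an $\varepsilon$ fraction of the entropy, however small $k/d$ is.

## 3 Certified Robustness in the Encoding Space

Let $\nu=\lceil\log d\rceil$ and $\mathbb F=\mathrm{GF}(2^\nu)$, and fix distinct $\alpha_i\in\mathbb F$. The seed consists of independent uniform nonzero multipliers $y_i$ and a uniform target $\mathbf r\in\mathbb F^{2k}$. The sampler has three steps.

1. Independently for each pixel, draw a pair of candidates
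$$(u_i,v_i)=\begin{cases}(0,0)&\text{w.p. }(1-2x_i)_+,\\(0,1)&\text{w.p. }2\min(x_i,1-x_i),\\(1,1)&\text{w.p. }(2x_i-1)_+.\end{cases}\tag{1}$$
2. For $\mathbf c\in\mathbb F_2^d$, let $\mathbf z(\mathbf c)$ have entry $u_i$ if $c_i=0$ and $v_i$ if $c_i=1$. Then $\mathrm{Syn}(\mathbf z(\mathbf c))=\mathrm{Syn}(\mathbf u)+M\mathbf c$ for an $\mathbb F_2$-linear map $M:\mathbb F_2^d\to\mathbb F^{2k}$.
3. If $M$ is onto, choose $\mathbf c$ uniformly among the solutions of $\mathrm{Syn}(\mathbf z(\mathbf c))=\mathbf r$, and call the frame *protected*. Otherwise choose $\mathbf c$ uniformly. Output $Z=\mathbf z(\mathbf c)$.

The decoder applies Lemma 1 with syndrome $\mathbf r$. If it finds no valid frame within distance $k$, it leaves its input unchanged. The key lemma is the following.

**Lemma 2.** *This scheme is exact. A protected frame is repaired after every white-box attack of budget $k$, and*

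$$\mathbb P(\text{the frame is not protected})\le 2^{\,2k(\nu+1)-H_\infty(\mathbf x)}.\tag{2}$$

The proof is in Appendix A.1. The randomness in step 1 also continues to smooth the input, which gives a joint certificate.

**Theorem 3.** *Let the seeds of the $T$ frames have any law, possibly concentrated on one public value. At the clean image $\mathbf x$, let $p_a,p_b$ be the two largest entries of $\mathbb E F_T$ on the sampled frames, and let $\phi$ be the probability that some frame is unprotected. Suppose the image is replaced by a valid image $\mathbf x+\boldsymbol\delta$ with*

$$\|\boldsymbol\delta\|_1<\frac{p_a-p_b-2\phi}{2(T+1)},\tag{3}$$

*and every frame then suffers a white-box attack of budget $k$. The expected output of the network on the decoded frames still has top class $a$.*

With fresh random seeds, $p_a,p_b$ are those of the original $G_T$, and $\phi$ is at most $T$ times the bound (2).

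### 3.1 Extension to Signed Rate Encoding

Draw the pair (1) for $|x_i|$ and multiply it by $\mathrm{sign}(x_i)$. Represent the symbol $-1$ by any element of $\mathbb F$ other than $0$ and $1$. Lemma 2 and Theorem 3 then hold unchanged, and Appendix A.1 treats both encodings together.

### 3.2 Certified vs. Empirical Robustness

For CIFAR-10 we have $d=3072$ and $\nu=12$. At $k=20$ the sampler solves 480 binary equations per frame, and (2) equals $2^{520-H_\infty(\mathbf x)}$.

Suppose half of the pixels satisfy $\frac14\le|x_i|\le\frac34$. Then $H_\infty(\mathbf x)>637$. With $T=4$ and ten Monte Carlo runs, all forty frames are protected except with probability below $2^{-111}$. On every such image, accuracy under any encoding attack equals the original clean accuracy up to this error. If the pixel values are spread evenly over $[0,1]$, then $H_\infty\approx1360$ and the scheme handles $k=50$.

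For comparison, Table 1 of Anonymous (2027) reports a rate-encoded model with 79.38% clean accuracy and 14.86% under SEA-PGD at $k=20$. Adversarial training raises the second figure to 30.36%.

## 4 The Largest Correctable Attack

For $0<k<d/2$ and $\rho=k/d$, define

$$B(k)=k\log\frac{q-1}{\rho}+(d-k)\log\frac1{1-\rho}.$$

To first order, this is the number of bits needed to describe an attack. For rate encoding it equals $d\,h(k/d)$.

A *reflection* of $\mathbf x$ replaces each $x_i$ by $x_i$ or $1-x_i$. In the signed case it uses one of $\pm|x_i|$ and $\pm(1-|x_i|)$. Reflections preserve entropy. We state the converse over reflections because a decoder could be tailored to a single image.

**Theorem 4.** *For all $\varepsilon,\eta\in(0,1)$ there are $k_0$ and $C$ such that the following hold for both encodings whenever $k_0\le k<d/2$.*

*(a) There is an exact scheme, running in time $d^C$, that repairs every seed-blind attack of budget $k$ with probability at least $1-\eta$, at every image with*

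$$H(\mathbf x)\ge(1+\varepsilon)B(k).$$

*(b) Suppose $H(\mathbf x)\le(1-\varepsilon)B(k)$. For every exact scheme there are a reflection $\mathbf x'$ of $\mathbf x$ and a seed-blind attack of budget $k$ for which the probability of repair is at most $\eta$.*

*(c) For rate encoding, under the hypothesis of (b), take any scheme with frames in $\{0,1\}^d$, exact or not. For some reflection $\mathbf x'$ and some such attack, the law of the decoder's output has total variation distance at least $1-\eta$ from $P_{\mathbf x'}$.*

Part (c) covers, for example, compressing the image and sending it with a conventional code. For rate encoding with pixel values spread evenly over $[0,1]$, we have $H\approx0.72d$, so the threshold is about one fifth of all entries.

### 4.1 The Cascade Scheme

We outline the scheme for (a); Appendix A.3 gives the details. One random linear hash of about $B(k)$ bits would identify the attack, but exhaustive decoding would take time $2^{B(k)}$. We instead split the pixels into random buckets with hashes of $O(\log d)$ bits.

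When $k$ is small relative to $d$, a constant fraction of the buckets may receive too many errors or too little entropy. We therefore sample only about half of the pixels in the first stage. Each later stage redistributes all earlier pixels among half as many buckets, and samples new pixels so as to satisfy the new hashes. It corrects most errors in its own pixels together with most errors left over from before. The last stage has a single bucket.

### 4.2 Attackers Who Know the Seed

Given the seed, call a frame *safe* if every frame within distance $k$ decodes to it.

**Proposition 5.** *(a) For all $\varepsilon,\eta\in(0,1)$ and sufficiently large $k<d/4$, there is an exact scheme, for either encoding, whose frame is safe with probability at least $1-\eta$ whenever $H(\mathbf x)\ge(1+\varepsilon)B(2k)$.*

*(b) For rate encoding, fix $u\in(0,\frac12)$ and let $k\ge d/4$. Every exact scheme has safety probability $o(1)$, as $d\to\infty$, at some reflection of $(u,\dots,u)$.*

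At the images in (b), the seed-blind threshold is $ud$, and the white-box threshold lies between $ud/2$ and $d/4$. Letting $u\to\frac12$ shows that the factor two is best possible.

## 5 Limitations and Future Work

Our schemes need a trusted encoder, a shared seed and a decoder in front of the network. They do not protect spikes produced directly by a sensor, or against an attacker who controls the sampler. We have run no experiments. In particular, we have measured neither the entropies of the benchmark images nor the energy cost of decoding.

Theorem 4(a) is asymptotic, with exponent $C=O(\varepsilon^{-4}\eta^{-1})$, so the scheme of Section 3 is the one suited to implementation. The scheme of Proposition 5(a) is not efficient. We leave open the exact white-box threshold, and whether it can be approached within a constant factor in polynomial time.

## A Appendix: Robustness Proofs

### A.1 The Explicit Scheme

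*Proof of Lemma 2.* Condition on the multipliers and the pairs. If $M$ is onto, its fibres have equal size and $\mathbf r$ is uniform, so $\mathbf c$ is uniform. Otherwise $\mathbf c$ is uniform by construction. Each pixel therefore makes an independent fair choice from its pair, and (1) gives $Z\sim P_{\mathbf x}$. A protected frame has syndrome $\mathbf r$, so Lemma 1 repairs it.

Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace. Every $\mathbb F_2$-linear functional on $\mathbb F^{2k}$ has the form $\mathbf s\mapsto\mathrm{Tr}\sum_j g_js_j$. So if $M$ is not onto, some nonzero polynomial $g$ of degree below $2k$ satisfies

$$\mathrm{Tr}\big(y_i\,g(\alpha_i)(v_i-u_i)\big)=0\quad\text{for every }i.\tag{4}$$

Fix $g$. The $d$ events in (4) are independent. Suppose $g(\alpha_i)\ne0$. The candidates differ with probability $2\min(|x_i|,1-|x_i|)$. When they do, the argument of the trace is uniform on $\mathbb F\setminus\{0\}$ and has trace one with probability at least $\frac12$. Event $i$ thus has probability at most $\max(|x_i|,1-|x_i|)$.

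Each of these maxima is at least $\frac12$, and $g$ has fewer than $2k$ roots. Hence (4) has probability at most $2^{2k-H_\infty(\mathbf x)}$. A union bound over fewer than $2^{2k\nu}$ polynomials gives (2). □

*Proof of Theorem 3.* For both encodings, the law of the pair is 2-Lipschitz in $x_i$ in total variation. Run the sampler at $\mathbf x$ and $\mathbf x+\boldsymbol\delta$ with the same seeds, coupling corresponding pairs maximally. Use the same $\mathbf c$ in any frame whose pairs all agree.

The pairs in the first $t$ frames all agree except with probability $2t\|\boldsymbol\delta\|_1$. If they agree and all clean frames are protected, the first $t$ decoded frames equal the clean ones. Each entry of $\mathbb E f_t$ therefore changes by at most $\phi+2t\|\boldsymbol\delta\|_1$. Averaging over $t$ gives $\phi+(T+1)\|\boldsymbol\delta\|_1$, which is less than $(p_a-p_b)/2$ by (3). □

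### A.2 Auxiliary Lemmas

From now on identify the alphabet with $\mathbb F_q$. Let $\mathbf z_I$ denote $\mathbf z$ with its entries outside $I$ set to zero. Write $\iota_i=-\log P_{x_i}(Z_i)$ for the surprisal of entry $i$, so that $\sum_i\mathbb E\iota_i=H$. Put $B=B(k)$ and $L=\log(2/\rho)$.

**Lemma 6.** *We have $kL\le2B$ and $\sum_i\mathbb E\iota_i^2\le L(2H+B)$.*

*Proof.* Since $\rho<\frac12$, we have $2\le L\le2\log(1/\rho)$, which gives the first claim. Each entry takes at most two values, and at most one has surprisal above $2L$. As $w^22^{-w}$ decreases for $w\ge4$,

$$\mathbb E\iota_i^2\le2L\,\mathbb E\iota_i+4L^22^{-2L}=2L\,\mathbb E\iota_i+L^2\rho^2.$$

Sum over $i$ and use $dL^2\rho^2=L(kL)\rho\le LB$. □

**Lemma 7.** *Let $I\subseteq[d]$, $A\in\mathbb F_q^{\ell\times d}$ and $Q=q^\ell$. Let $p$ be the law of $AZ_I$ under $P_{\mathbf x}$, and let $\theta$ be its total variation distance from uniform. Given a uniform $\mathbf r\in\mathbb F_q^\ell$, one can sample $Z_I$ in time $\mathrm{poly}(d,Q)$ so that:*

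*(i) $Z_I$ has its law under $P_{\mathbf x}$;*

*(ii) the event $AZ_I\neq\mathbf r$, called a* miss*, has probability $\theta$;*

*(iii) given a miss and $Z_I$, each value of $\mathbf r$ has probability at most $1/(Q\theta)$.*

*Moreover, for uniformly random $A$ and any $c$,*

$$\mathbb E_A\theta\le\mathbb P\Big(\sum_{i\in I}\iota_i<c\Big)+\tfrac12\sqrt{Q2^{-c}}.\tag{5}$$

*Proof.* With probability $\min(1,Qp(\mathbf r))$ put $\boldsymbol\sigma=\mathbf r$. Otherwise draw $\boldsymbol\sigma$ independently from $(p-1/Q)_+/\theta$. This is the maximal coupling, so $\boldsymbol\sigma\sim p$ and $\mathbb P(\boldsymbol\sigma\ne\mathbf r)=\theta$. Now sample $Z_I$ conditionally on $AZ_I=\boldsymbol\sigma$. On a miss, $\mathbf r$ is independent of $Z_I$ and has law $(1/Q-p)_+/\theta$. Dynamic programming over the pixels and the $Q$ partial sums computes $p$ and the conditional sample.

Inequality (5) is the leftover hash lemma (Impagliazzo et al., 1989), whose proof we recall. Restrict the law of $Z_I$ to its atoms of mass at most $2^{-c}$. Let $w$ be their total mass and $p'$ their image under $A$. Distinct atoms collide with probability $1/Q$, so $\mathbb E_A\sum_{\boldsymbol\sigma}(p'(\boldsymbol\sigma)-w/Q)^2\le2^{-c}$. Apply Cauchy–Schwarz, and add $1-w$ for the other atoms. □

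We also use negative association (Dubhashi & Ranjan, 1998). If items are assigned independently to bins, then functions of the contents of two different bins are non-positively correlated, provided both are increasing or both are decreasing.

Finally, suppose $X_1,\dots,X_N$ are pairwise non-positively correlated and $\mathbb EX_j^2\le\kappa\le\tau^2/4$, with $\tau>0$. Their sum has mean at most $\tau N/2$ and variance at most $\kappa N$, so

$$\mathbb P\Big(\sum_jX_j>\tau N\Big)\le\frac{4\kappa}{\tau^2N}.\tag{6}$$

### A.3 Proof of Theorem 4(a)

**Parameters.** Put $\gamma=\varepsilon/7$ and $\lambda=C_0/(\gamma^4\eta)$, with $C_0$ a large absolute constant. Considering $k\le\sqrt d$ and $k>\sqrt d$ separately gives $B/\log d\ge k/(2\log k)$. So for large $k_0$ we can choose $n=2^{S+1}-1$, with $S\geq0$, such that

$$D:=B/n\in[\lambda\log d,\;3\lambda\log d].$$

In particular $L/D\le1/\lambda$. Let $Q=q^\ell$ be the least power of $q$ that is at least $2^{(1+5\gamma)D}$.

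**Seed.** Each pixel receives level $s\in\{0,\dots,S\}$ with probability $2^s/n$. Stage $s$ has $2^s$ buckets, and every pixel of level at least $s$ is placed uniformly in one of them. For a bucket $v$ of stage $s$, let $V_v$ be its pixels and $I_v$ those of level exactly $s$. Each pixel thus belongs to exactly one of the $n$ sets $I_v$, chosen uniformly.

Each bucket also receives a uniform matrix $A_v\in\mathbb F_q^{\ell\times d}$ and a uniform target $\mathbf r_v$. All these choices use independent randomness. Call the levels, buckets and matrices the *layout*.

**Sampler.** Process the stages in the order $S,S-1,\dots,0$. At bucket $v$ the entries in $V_v\setminus I_v$ are already sampled. Sample $Z_{I_v}$ by Lemma 7, with target

$$\mathbf r'_v=\mathbf r_v-A_vZ_{V_v\setminus I_v}.$$

Unless the bucket misses, $A_vZ_{V_v}=\mathbf r_v$.

Given the layout, each $\mathbf r'_v$ is uniform and independent of the earlier sampling. The pairs $(Z_{I_v},\mathbf r'_v)$ are therefore independent, with laws determined by $(\mathbf x,I_v,A_v)$. Hence $Z\sim P_{\mathbf x}$ for every layout, and the scheme is exact.

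Write the attacked frame as $Y=Z+\mathbf e$. Since the attack is seed-blind, the same description gives:

(∗) The pair $(Z,\mathbf e)$ is independent of the layout. Given the levels, the buckets and matrices of stage $s$ are independent of the collection consisting of $Z$, $\mathbf e$, and the layouts and misses of all earlier stages.

**Decoder.** Give a zero error symbol the cost $\log\frac1{1-\rho}$, and a nonzero symbol the cost $\log\frac{q-1}\rho$. The costs $w_i$ of the true errors satisfy $w_i\le L$ and $\sum_iw_i\le B$.

Call an error pattern on a set $J$ *light* if its total cost on $J$ is at most $(1+4\gamma)D$. Costs are negative logarithms of a probability distribution, so there are at most $2^{(1+4\gamma)D}$ light patterns. They can be listed by increasing Hamming weight.

The decoder starts from $\hat Z=Y$ with all pixels *unresolved*, and processes the stages in the sampler's order. At bucket $v$, let $J_v$ be its unresolved pixels. The decoder looks for a light pattern $\mathbf e'$ on $J_v$ with

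$$A_v\mathbf e'=A_v\hat Z_{V_v}-\mathbf r_v.\tag{7}$$

If it finds one, it subtracts it from $\hat Z$ and marks $J_v$ as resolved. As $Q\le3d^{6\lambda}$ and $n\le B\le2d$, both algorithms run in time $d^{O(\lambda)}$.

We analyze an *ideal* decoder, which resolves $J_v$, correctly, exactly when the bucket does not miss and $\mathbf e_{J_v}$ is light.

**Step 1: the two decoders agree.** While they agree, the right side of (7) equals

$$A_v\mathbf e_{J_v}+A_vZ_{I_v}-\mathbf r'_v.$$

Without a miss, a first disagreement needs a light $\mathbf e'\ne\mathbf e_{J_v}$ with $A_v(\mathbf e'-\mathbf e_{J_v})=0$. By (∗), this has probability at most $2^{(1+4\gamma)D}/Q\le2^{-\gamma D}$.

Given the layout, a miss has probability $\theta_v$. Condition on this miss, on $Z$ and $\mathbf e$, and on the earlier misses. By Lemma 7(iii), some light pattern then satisfies (7) with probability at most $2^{-\gamma D}/\theta_v$. So this case also contributes at most $2^{-\gamma D}$.

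Summing over buckets, the decoders agree except with probability $2n2^{-\gamma D}\le4d^{1-\gamma\lambda}$.

**Step 2: each level has the expected cost.** Let $W_s$ be the sum of the $w_i$ at level $s$. By (∗), given $\mathbf e$ it has mean at most $D2^s$ and variance at most $LD2^s$. Hence

$$W_s\le(1+\gamma)D2^s\tag{8}$$

except with probability $2^{-s}/(\gamma^2\lambda)$.

**Step 3: few buckets miss.** Given all levels and buckets, the misses are independent. By (5) with $c=(1+6\gamma)D$, bucket $v$ misses with probability at most $\psi(I_v)$, where

$$\psi(I)=\min\Big\{1,\ \mathbb P\Big(\sum_{i\in I}\iota_i<c\Big)+2^{-\gamma D/2}\Big\}.$$

Over the choice of $I_v$ and $Z$, the sum $\sum_{i\in I_v}\iota_i$ has mean $\mu=H/n\ge(1+7\gamma)D$. By Lemma 6 its variance is at most $3L\mu$. Since $\mu-c\ge\gamma\mu/2$, Chebyshev's inequality gives

$$\mathbb E\psi(I_v)\le\frac{12}{\gamma^2\lambda}+2^{-\gamma D/2}\le\frac{13}{\gamma^2\lambda}.$$

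Dominate the misses by conditionally independent indicators with means $\psi(I_v)$. Since $\psi$ is decreasing, these indicators are non-positively correlated. By (6), the number $N_s$ of misses at stage $s$ satisfies

$$N_s\le\gamma2^s/4\tag{9}$$

except with probability $O(2^{-s}/(\gamma^4\lambda))$.

**Step 4: overloaded buckets carry little cost.** Condition on the levels, on $Z$ and $\mathbf e$, and on the layouts and misses of earlier stages. Suppose the unresolved pixels of level at least $s$ have total cost at most

$$(1+3\gamma)D2^s.\tag{10}$$

By (∗), they fall independently and uniformly into the buckets of stage $s$. The load $\Lambda_v=\sum_{i\in J_v}w_i$ thus has mean at most $(1+3\gamma)D$ and variance at most $2LD$. Put

$$X_v=\frac{\Lambda_v}{D}\,\mathbb I[\Lambda_v>(1+4\gamma)D]\le\frac{2}{\gamma D}\,|\Lambda_v-\mathbb E\Lambda_v|.$$

Then $\mathbb EX_v^2\le8/(\gamma^2\lambda)$, and $X_v$ is increasing in the contents of its bucket. By (6),

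$$\sum_vX_v\le\gamma2^s/2\tag{11}$$

except with conditional probability $O(2^{-s}/(\gamma^4\lambda))$.

**Step 5: induction.** At stage $S$, (10) follows from (8). If (9) and (11) hold at stage $s$, the cost it leaves unresolved is at most

$$D\sum_vX_v+2DN_s\le\gamma D2^s=2\gamma D2^{s-1}.$$

Adding (8) for level $s-1$ gives (10) at the next stage.

At stage $0$, (9) excludes a miss and (11) excludes an overload. Its single bucket contains every pixel, so the whole frame is resolved. The total failure probability is

$$4d^{1-\gamma\lambda}+O\Big(\frac1{\gamma^4\lambda}\sum_{s\ge0}2^{-s}\Big),$$

which is at most $\eta$ for large $C_0$. □

### A.4 Proof of Theorem 4(b) and (c)

Put $\gamma=\varepsilon/4$ and $c=(1-3\gamma)B$. Let $X$ be a random reflection of $\mathbf x$, chosen uniformly and independently at each pixel. Let $\pi=\mathbb EP_X$ and $\mathcal T_X=\{\mathbf z:P_X(\mathbf z)\ge2^{-c}\}$.

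By Lemma 6 the total surprisal has variance at most $6B^2/k$, and its mean is at most $c-\gamma B$. The inequalities of Chebyshev and Markov give

$$P_X(\mathcal T_X)\ge1-\frac6{\gamma^2k},\qquad \mathbb P(\mathbf z\in\mathcal T_X)\le2^c\pi(\mathbf z)\ \text{ for each fixed }\mathbf z.\tag{12}$$

Let $E$ have independent entries, each nonzero with probability $\rho'=(1-\gamma)\rho$ and then uniform among the nonzero symbols. Let $\mathcal G$ be the set of patterns of Hamming weight between $(1-2\gamma)k$ and $k$. Then

$$\mathbb P(E\notin\mathcal G)\le\frac1{\gamma^2k},\qquad\mathbb P(E=\mathbf e)\le2^{-(1-2\gamma)B}\ \text{ for }\mathbf e\in\mathcal G.\tag{13}$$

The second bound uses $\ln\frac{1-\rho'}{1-\rho}\le2\gamma\rho\le2\gamma\ln\frac1{1-\rho}$.

**Case 1: rate encoding.** Here $\pi$ is uniform. The attacker adds an independent copy of $E$ if it lies in $\mathcal G$, and otherwise does nothing. For any sampler, (13) gives

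$$\mathbb P(Y=\mathbf y,\ E\in\mathcal G\mid X,R)\le2^{-(1-2\gamma)B}.$$

Since $X$ is independent of $R$, summing over $\mathbf y$ and applying (12) gives

$$\mathbb P\big(\mathrm{Dec}(R,Y)\in\mathcal T_X,\ E\in\mathcal G\big)\le2^d\cdot2^{-(1-2\gamma)B}\cdot2^{c-d}=2^{-\gamma B}.$$

For some reflection $\mathbf x'$, the set $\mathcal T_{\mathbf x'}$ therefore witnesses a total variation distance of at least $1-7/(\gamma^2k)-2^{-\gamma B}$ between the decoder's output and $P_{\mathbf x'}$. As $B\ge k$, this proves (c) for large $k_0$. It also proves (b), because an exact scheme has $Z\sim P_{\mathbf x'}$.

**Case 2: signed rate encoding.** Now $\pi$ has independent entries with probabilities $(\frac14,\frac12,\frac14)$ on $(-1,0,1)$. Let $Y^*$ be independent of $E$, with independent symmetric entries that vanish with probability $\frac{1-\rho'}{2-3\rho'}\in[\frac12,1]$. A direct computation gives $Y^*+E\sim\pi$ in $\mathbb F_3^d$. Let $K(\mathbf y\mid\mathbf z)$ be the law of $Y^*$ given $Y^*+E=\mathbf z$.

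The attacker draws $Y\sim K(\cdot\mid Z)$ and uses it if $Z-Y\in\mathcal G$. Exactness gives $Z\sim\pi$, so $Z-Y$ has the law of $E$. Fix $R$ and write $\mathbf z_{\mathbf y}=\mathrm{Dec}(R,\mathbf y)$. By (12), the probability of a repair with $Z\in\mathcal T_X$ and $Z-Y\in\mathcal G$ is at most

$$\sum_{\mathbf y:\,\mathbf z_{\mathbf y}-\mathbf y\in\mathcal G}2^c\pi(\mathbf z_{\mathbf y})K(\mathbf y\mid\mathbf z_{\mathbf y})=2^c\sum_{\mathbf y:\,\mathbf z_{\mathbf y}-\mathbf y\in\mathcal G}\mathbb P(Y^*=\mathbf y)\,\mathbb P(E=\mathbf z_{\mathbf y}-\mathbf y)\le2^{-\gamma B}.$$

The repair probability, averaged over reflections, is again at most $7/(\gamma^2k)+2^{-\gamma B}$. □

### A.5 Proof of Proposition 5

(a) Put $B'=B(2k)$ and $\gamma=\varepsilon/3$. Use Lemma 7 once, with $I=[d]$, a uniform matrix $A$, and $Q$ the least power of $q$ that is at least $2^{(1+\gamma)B'}$. Take $c=(1+2\gamma)B'$ in (5). By Lemma 6 at budget $2k$ and Chebyshev's inequality, a miss has probability $O(1/(\gamma^2k))+2^{-\gamma B'/2}$.

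At most $2^{B'}$ vectors have weight at most $2k$. Except with probability $2^{-\gamma B'}$, no nonzero one lies in the kernel of $A$. Outside these two exceptional events, decoding to the nearest solution of $A\mathbf z=\mathbf r$ makes $Z$ safe.

(b) For a fixed seed, the balls of radius $k$ around safe frames are disjoint. Safe frames are therefore at distance at least $2k+1>d/2$. By the Plotkin bound, a binary code with minimum distance above $d/2$ has at most $d+1$ words (MacWilliams & Sloane, 1977).

Take a random reflection $X$ of $(u,\dots,u)$, and define $\mathcal T_X$ as above with $c=d(1+h(u))/2$. By exactness and the law of large numbers, $Z\in\mathcal T_X$ with probability $1-o(1)$. By Markov's inequality, as in (12), $\mathcal T_X$ contains a safe frame with probability at most $(d+1)2^{c-d}=o(1)$. Hence the safety probability, averaged over reflections, is $o(1)$. □
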